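# An Elementary Convergence Proof for the Cross Entropy based Prediction Algorithm SCE-MSPBEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joseph and Bhatnagar proposed SCE-MSPBEM, an online Cross Entropy (CE) algorithm for prediction in Reinforcement Learning with linear function approximation. Their main theorem states that its Gaussian model converges almost surely to the point mass at the minimizer of the mean squared projected Bellman error. We give a short proof of this convergence by comparing the upper limits of three scalar sequences. The proof needs no ODE method, separation of timescales, boundedness hypothesis or assumed Lyapunov function, and it gives explicit parameter ranges. One correction to the statement is required: the step sizes actually applied to the model must have an infinite sum. The original proof uses this condition tacitly, and two examples on a one-state problem show that the theorem is false without it.

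## 1. Introduction and Preliminaries

Consider a finite Markov Decision Process operated under a fixed policy $\pi$, with transition matrix $\mathrm P^\pi$ and discount factor $\gamma\in[0,1)$. The *prediction problem* of Reinforcement Learning [1] asks for an estimate of the value function $V^\pi$, the fixed point of the Bellman operator $T^\pi$. The data are independent transitions $(\mathbf s_t,\mathbf r_t,\mathbf s'_t)$, where $\mathbf s_t\sim\nu$, $\mathbf s'_t\sim\mathrm P^\pi(\mathbf s_t,\cdot)$ and $\mathbf r_t$ is a bounded reward.

Under *linear function approximation*, each state has a feature vector $\phi(s)\in\mathbb R^k$. These vectors form the rows of a matrix $\Phi$, and $V^\pi$ is approximated by $\Phi z$. Let $\Pi^\nu$ be the projection onto the range of $\Phi$ in the $\nu$-weighted norm, and write $\phi_t=\phi(\mathbf s_t)$, $\phi'_t=\phi(\mathbf s'_t)$. The *Mean Squared Projected Bellman Error* is [2]

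$$
\mathrm{MSPBE}(z)\triangleq\|\Phi z-\Pi^\nu T^\pi\Phi z\|_\nu^2=\big(\omega_*^{(0)}+\omega_*^{(1)}z\big)^\top\omega_*^{(2)}\big(\omega_*^{(0)}+\omega_*^{(1)}z\big),\tag{1}
$$

where $\omega_*^{(0)}=\mathbb E[\mathbf r_t\phi_t]$, $\omega_*^{(1)}=\mathbb E[\phi_t(\gamma\phi'_t-\phi_t)^\top]$ and $\omega_*^{(2)}=\mathbb E[\phi_t\phi_t^\top]^{-1}$.

Joseph and Bhatnagar [3] minimize (1) by an incremental form of the *Cross Entropy method* [4]. Their algorithm maintains a Gaussian model $\theta_t=(\mu_t,\Sigma_t)$. Its parameters include an initial variance $q$, a weighting exponent $r$, a quantile level $\rho$, a mixing weight $\lambda>\rho$, and gains $c_t\to0$ that govern when the model is updated.

Theorem 2 of [3] asserts that, for all sufficiently large $q,r$ and sufficiently small $\rho$, almost surely $\theta_t\to\theta^*=(z^*,0)$, where $z^*$ minimizes (1), and the estimated objective at $\mu_t$ tends to the optimal value. It assumes that the threshold iterates are bounded, that $\theta_t$ stays in the interior of a compact parameter set $\Theta$, and that the mean dynamics have a strict Lyapunov function.

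That proof uses the multi-timescale *ODE method* [5], and its authors retain the approach in their later work [6, 7]. An earlier stochastic approximation analysis of CE is due to Hu, Hu and Chang [8]. Mixing the model with its initial distribution already occurs in *Model Reference Adaptive Search* [9].

A second line of work treats infinite-population versions of such algorithms. Akimoto and Ollivier [10] prove monotone improvement of quantiles. Closest to our argument, Kimura and Akimoto [11] use the expected objective under the Gaussian model as a potential on convex quadratics. Their iteration is deterministic and has no mixture, and their convergence result for the mean assumes control of the condition number of the covariance. We use the same potential.

#### Our Contributions

Let $a_t$ be the step applied to the model at iteration $t$, so that $a_t=0$ when the update is skipped.

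1. We prove both conclusions of Theorem 2 of [3] for the full stochastic algorithm, almost surely on the event $\{\sum_ta_t=\infty\}$. The only outside results used are the martingale convergence theorems.
2. The boundedness, Lyapunov and timescale hypotheses are removed. Every $q>0$, $r>0$ and $\rho<\min\{\lambda,(1-\lambda)2^{-k-1}\}$ is allowed.
3. We do not prove the statement exactly as printed, which omits the condition $\sum_ta_t=\infty$, because that statement is false. Section 4 shows that it can fail on every sample path, and that no choice of decay rates repairs it. Forcing an occasional update does repair it.

## 2. The Algorithm: SCE-MSPBEM

### 2.1. Summary of Notation

We keep two standing conditions from [3].

⊛ **Assumption (B1):** $\mathbb E[\phi_t\phi_t^\top]$ is nonsingular.

⊛ **Assumption (B2):** $\omega_*^{(1)}$ is nonsingular.

The first is part of (A3) in [3]. The second says that MSPBE is strongly convex, which is taken for granted there and makes $z^*$ unique. The compact solution space of [3] contains $z^*$ and does not enter the recursions.

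Write $L=\mathrm{MSPBE}$ and $\|x\|_H^2=x^\top Hx$, where $H=\omega_*^{(1)\top}\omega_*^{(2)}\omega_*^{(1)}\succ0$. Then $L(z)=\|z-z^*\|_H^2$. For $\theta=(\mu,\Sigma)$ with $\Sigma$ symmetric, define the convex function

$$
V(\theta)\triangleq\|\mu-z^*\|_H^2+\operatorname{tr}(H\Sigma).
$$

This is the mean of $L$ under any distribution with mean $\mu$ and covariance $\Sigma$. For $\Sigma\succeq0$, put

$$
P_\theta\triangleq\mathcal N(\mu,\Sigma),\qquad Q_\theta\triangleq(1-\lambda)P_\theta+\lambda P_{\theta_0},\qquad\theta_0=(\mu_0,q\mathbb I).
$$

Here $\mathbb I$ is the identity matrix, while $I_A$ denotes an indicator. We minimize where [3] maximizes. Its quantities $\mathcal J$, $\bar{\mathcal J}(\omega_t,\cdot)$ and $\gamma_t$ are our $-L$, $-L_t$ and $-\ell_t$, and its optimal value is $\mathcal J^*=0$.

### 2.2. The Recursions

Throughout, $q,r>0$, $\lambda\in(0,1)$ and

$$
0<\rho<\min\{\lambda,\ (1-\lambda)2^{-k-1}\}.\tag{2}
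$$

The step sizes $\alpha_t,\beta_t\in(0,1)$, $t\ge1$, are deterministic and nonincreasing, with

$$
\sum_t\alpha_t=\sum_t\beta_t=\infty,\qquad\sum_t(\alpha_t^2+\beta_t^2)<\infty.\tag{3}
$$

Let $\mathcal F_t$ be the history before iteration $t\ge0$. That iteration receives a fresh transition and draws $\mathbf z_{t+1}$ with conditional law $Q_t\triangleq Q_{\theta_t}$.

**1. Tracking the Objective:** Starting from zero,

$$
\begin{aligned}
\omega^{(0)}_{t+1}&=\omega^{(0)}_t+\alpha_{t+1}\big(\mathbf r_t\phi_t-\omega^{(0)}_t\big),\\
\omega^{(1)}_{t+1}&=\omega^{(1)}_t+\alpha_{t+1}\big(\phi_t(\gamma\phi'_t-\phi_t)^\top-\omega^{(1)}_t\big),\\
\omega^{(2)}_{t+1}&=\omega^{(2)}_t+\alpha_{t+1}\big(\mathbb I-\phi_t\phi_t^\top\omega^{(2)}_t\big).
\end{aligned}\tag{4}
$$

The estimated objective $L_t$ is the right side of (1) with $\omega_t$ in place of $\omega_*$.

**2. Tracking the Threshold:** Starting from $\ell_0=0$,

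$$
\ell_{t+1}=\ell_t+\beta_{t+1}D_t,\qquad D_t\triangleq\rho I_{\{L_t(\mathbf z_{t+1})\ge\ell_t\}}-(1-\rho)I_{\{L_t(\mathbf z_{t+1})\le\ell_t\}}.\tag{5}
$$

Thus $|D_t|\le1$ and

$$
\rho-I_{\{L_t(\mathbf z_{t+1})\le\ell_t\}}\ \le\ D_t\ \le\ \rho-I_{\{L_t(\mathbf z_{t+1})<\ell_t\}}.\tag{6}
$$

**3. Tracking the Moments:** Call a point $z$ *accepted* at time $t$ if $L_t(z)\le\ell_t$. Put

$$
g_t(z)\triangleq e^{-rL_t(z)}I_{\{L_t(z)\le\ell_t\}},\qquad b_t\triangleq\beta_{t+1}g_t(\mathbf z_{t+1}).
$$

The pair $\xi_t=(m_t,C_t)$ starts from zero and obeys

$$
\begin{aligned}
m_{t+1}&=(1-b_t)m_t+b_t\mathbf z_{t+1},\\
C_{t+1}&=(1-b_t)C_t+b_t(\mathbf z_{t+1}-m_t)(\mathbf z_{t+1}-m_t)^\top.
\end{aligned}\tag{7}
$$

**4. Model Parameter Update:**

$$
\theta_{t+1}=(1-a_t)\theta_t+a_t\xi_t.\tag{8}
$$

In [3], $a_t=\alpha_{t+1}$ at the update iterations chosen by the next rule, and $a_t=0$ otherwise.

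**5. Threshold Comparison:** Fix $\epsilon_1\in(0,1)$ and gains $c_t\in(0,1)$. Initially $T_0=0$, $c=c_0$, and a reference threshold $\ell^p$ equals $+\infty$. Set

$$
T_{t+1}=(1-c)T_t\pm c,
$$

with the plus sign exactly when $\ell_{t+1}<\ell^p_{t+1}$. If $T_{t+1}>\epsilon_1$, then $t$ is an update iteration, and one resets $\theta^p=\theta_t$, $\ell^p_{t+1}=\ell_t$, $T_{t+1}=0$ and $c=c_t$. From the first update on, $\ell^p_t$ follows (5) between resets, using its own independent samples from $Q_{\theta^p}$.

**Remark 1.** The pseudocode of [3] is ambiguous in step 5. We read its assignment $T_t=0$ as resetting the counter, and we treat $\ell^p_t$ as in its Remark 5 and Lemma 4. Only Section 4 depends on this reading. In Section 3, the $a_t$ may be any $\mathcal F_{t+1}$-measurable variables with values in $[0,1)$.

**Remark 2.** Sampling requires $\Sigma_t\succeq0$. Call a path *admissible* if this holds for all $t$, as it does under the hypothesis $\theta_t\in\operatorname{int}\Theta$ of [3]. To define the process on all paths, set $Q_t=P_{\theta_0}$ whenever $\Sigma_t\not\succeq0$, and likewise for $\theta^p$. If $b_t\le1$ for all $t$, then $C_t\succeq0$ for all $t$ and the path is admissible.

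## 3. Convergence Analysis

When $\sum_ta_t=\infty$, we shall establish the cycle

$$
\limsup_t\ell_t\ \le\ \limsup_tV(\theta_t)\ \le\ \limsup_tV(\xi_t)\ <\ v
\qquad\text{for every positive }v\ge\limsup_t\ell_t .
$$

It forces $V(\theta_t)\to0$. The first inequality holds because a low quantile of $L$ under a Gaussian lies below its mean. The second is convexity. The third holds because the mixture keeps supplying samples well below the level $v$.

We begin with a deterministic lemma, proved by the usual unrolling of Lindley's recursion [12].

**Lemma 1.** *Let $u\in\mathbb R$, let $d_t\ge0$ with $\sum_td_t=\infty$, and let $\sum_te_t$ converge. Then $\limsup_tx_t\le u$ under either of the following conditions:*

*(a) $x_{t+1}\le\max\{u,\ x_t-d_t\}+e_t$ for all large $t$;*

*(b) $d_t\le1$ and $x_{t+1}\le(1-d_t)x_t+d_tu+e_t$ for all large $t$.*

*Proof:* Under (a), for large $s$ and all $t>s$, induction gives

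$$
x_t\le\max\Big\{x_s+\sum_{j=s}^{t-1}(e_j-d_j),\ \ u+\max_{s\le i<t}\sum_{j=i}^{t-1}e_j\Big\}.
$$

The first entry tends to $-\infty$ as $t\to\infty$. The second tends to $u$ as $s\to\infty$, uniformly in $t$. Case (b) reduces to (a), since $(1-d)x+du\le\max\{u+\eta,\ x-\eta d\}$ for all $\eta>0$ and $d\in[0,1]$. ∎

The recursion (4) is handled by the standard supermartingale argument of Robbins and Siegmund [13].

**Lemma 2.** *Almost surely,*
$$\varepsilon_t\triangleq\sup_z\frac{|L_t(z)-L(z)|}{1+L(z)}\longrightarrow0.$$

*Proof:* Each line of (4) has the form $X_{t+1}=X_t+\alpha_{t+1}(B_t-A_tX_t)$, where the pairs $(A_t,B_t)$ are bounded and i.i.d., and $\mathbb EA_t\succeq\sigma\mathbb I$ for some $\sigma>0$. Let $Y_t$ be the squared Frobenius distance from $X_t$ to $(\mathbb EA_0)^{-1}\mathbb EB_0$. Expanding the square gives, for a constant $K_0$ and all large $t$,

$$
\mathbb E[Y_{t+1}\mid\mathcal F_t]\le(1-2\sigma\alpha_{t+1})Y_t+K_0\alpha_{t+1}^2(1+Y_t)\le(1-\sigma\alpha_{t+1})Y_t+K_0\alpha_{t+1}^2.
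$$

Hence $Y_t+K_0\sum_{j>t}\alpha_j^2$ is eventually a nonnegative supermartingale, and $Y_t$ converges almost surely. Lemma 1(b) gives $\mathbb EY_t\to0$, so the limit is zero.

The coefficients of the quadratic polynomial $L_t-L$ therefore tend to zero. This suffices, because $1+L(z)$ dominates a positive multiple of $1+\|z\|^2$. ∎

The next lemma is the only place in this section where the shape of the Gaussian law matters.

**Lemma 3.** *If $\theta=(\mu,\Sigma)$ with $\Sigma\succeq0$, then $P_\theta(L\le V(\theta))\ge2^{-k-1}$.*

*Proof:* For $\mathbf x\sim\mathcal N(0,\Sigma)$,

$$
L(\mu+\mathbf x)-V(\theta)=2(\mu-z^*)^\top H\mathbf x+\big(\|\mathbf x\|_H^2-\operatorname{tr}(H\Sigma)\big).
$$

The second term has the law of $\sum_{i=1}^k\sigma_i(\mathbf n_i^2-1)$, where the $\sigma_i\ge0$ are the eigenvalues of $H^{1/2}\Sigma H^{1/2}$ and the $\mathbf n_i$ are independent standard normals. It is nonpositive with probability at least $\mathbb P(|\mathbf n_1|\le1)^k\ge2^{-k}$. The symmetry $\mathbf x\mapsto-\mathbf x$ preserves this term and changes the sign of the first. So both are nonpositive with probability at least $2^{-k-1}$. ∎

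For the threshold recursion (5), an upper bound is all we need.

**Lemma 4.** *Almost surely, $\sup_t\ell_t<\infty$. On almost every admissible path, $\limsup_t\ell_t\le\limsup_tV(\theta_t)$.*

*Proof:* Put $h_t=\mathbb E[D_t\mid\mathcal F_t]$ and $e_t=\beta_{t+1}(D_t-h_t)$. By (3), the partial sums of $e_t$ form an $L^2$-bounded martingale. Fix a path on which they converge and $\varepsilon_t\to0$. We claim that, for every $v\ge0$,

$$
\liminf_tQ_t(L\le v)>\rho\quad\Longrightarrow\quad\limsup_t\ell_t\le v.\tag{9}
$$

Let $\eta>0$. For large $t$, $L(z)\le v$ implies $L_t(z)<v+\eta$. By (6), there is then a $\delta>0$ such that $h_t\le-\delta$ whenever $t$ is large and $\ell_t\ge v+\eta$. Since $h_t\le1$ and $\beta_t\to0$, eventually

$$
\ell_{t+1}\le\max\{v+2\eta,\ \ell_t-\delta\beta_{t+1}\}+e_t.
$$

Lemma 1(a) gives (9) on letting $\eta\downarrow0$.

As $Q_t\ge\lambda P_{\theta_0}$ and $\lambda>\rho$, the premise of (9) holds for some large $v$. This proves the first assertion. For the second, take any $v>\limsup_tV(\theta_t)$. By Lemma 3 and (2), $Q_t(L\le v)\ge(1-\lambda)2^{-k-1}>\rho$ for large $t$, and (9) applies again. ∎

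Under $V$, the two moment recursions (7) combine into one scalar recursion.

**Lemma 5.** *Almost surely, $\limsup_tV(\xi_t)<v$ for every $v\in(0,\infty)$ with $v\ge\limsup_t\ell_t$.*

*Proof:* From (7),

$$
\begin{aligned}
L(m_{t+1})&=(1-b_t)L(m_t)+b_tL(\mathbf z_{t+1})-b_t(1-b_t)\|\mathbf z_{t+1}-m_t\|_H^2,\\
\operatorname{tr}(HC_{t+1})&=(1-b_t)\operatorname{tr}(HC_t)+b_t\|\mathbf z_{t+1}-m_t\|_H^2.
\end{aligned}
$$

Adding these,

$$
V(\xi_{t+1})=(1-b_t)V(\xi_t)+b_tL(\mathbf z_{t+1})+b_t^2\|\mathbf z_{t+1}-m_t\|_H^2.\tag{10}
$$

We bring (10) into the form of Lemma 1(b).

*The noise.* If $\varepsilon_t\le\frac12$, then $L_t\ge(L-1)/2$, and so

$$
g_t\cdot(1+L)\le K\triangleq\sup_{y\ge0}(1+y)e^{-r(y-1)/2}<\infty.
$$

On the event $\{\varepsilon_t\le\frac12\}\in\mathcal F_t$, define

$$
G_t(u)\triangleq\int g_t(z)(L(z)-u)\,Q_t(dz),\qquad M_t(u)\triangleq b_t\big(L(\mathbf z_{t+1})-u\big)-\beta_{t+1}G_t(u),
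$$

and put $M_t(u)=0$ elsewhere. For $u=0$ and $u=1$, the $M_t(u)$ are martingale differences bounded by $2K\beta_{t+1}$. Since $M_t$ is affine in $u$, almost surely $\sum_tM_t(u)$ converges for all $u$ at once. Fix such a path with $\varepsilon_t\to0$, and fix $v$ as in the statement.

*The steps.* Every accepted point has $g_t(z)\ge\kappa\triangleq\exp(-r\sup_s\ell_s)>0$. Thus (6) gives $\ell_{t+1}-\ell_t\ge\rho\beta_{t+1}-b_t/\kappa$. Since $\ell_t$ is bounded above, $\sum_tb_t=\infty$.

For large $t$, we have $b_t\le K\beta_{t+1}\le1$, and every accepted point satisfies

$$
L(z)\le\frac{\ell_t+\varepsilon_t}{1-\varepsilon_t}.\tag{11}
$$

So the accepted points eventually lie in a fixed ball, and $m_t$, which moves by convex combinations with them, is bounded. The last term of (10) is therefore $O(\beta_{t+1}^2)$.

*The drift.* Let $\delta=\frac v4\kappa\lambda P_{\theta_0}(L\le v/2)>0$, and choose $u\in(3v/4,v)$ with $2K(v-u)\le\delta$. Then $G_t(u)\le0$ for all large $t$, by the following two cases.

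- If $\ell_t\le3v/4$, then by (11) every accepted point has $L(z)\le u$.
- If $\ell_t>3v/4$, then all of $\{L\le v/2\}$ is accepted. There $L-u\le-v/4$, so this set contributes at most $-\delta$ to $G_t(u)$. By (11), every accepted point has $L(z)-u\le2(v-u)$, so the remaining points contribute at most $2K(v-u)\le\delta$.

Consequently, for large $t$,

$$
V(\xi_{t+1})\le(1-b_t)V(\xi_t)+b_tu+M_t(u)+O(\beta_{t+1}^2).
$$

Lemma 1(b) gives $\limsup_tV(\xi_t)\le u<v$. ∎

We can now prove the main theorem. In the notation of [3], it holds with $q^*=r^*=0$ and $\rho^*=(1-\lambda)2^{-k-1}$.

**Theorem 1.** *Let $q,r>0$ and $\lambda\in(0,1)$, and assume (B1), (B2), (2) and (3). The following hold on almost every admissible path.*

*(i) If $\sum_ta_t=\infty$, then*

$$
\lim_{t\to\infty}\theta_t=\theta^*=(z^*,0)\qquad\text{and}\qquad\lim_{t\to\infty}\bar{\mathcal J}(\omega_t,\mu_t)=\mathcal J^*.
$$

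*(ii) If $\sum_ta_t<\infty$ and $C_t\succeq0$ for all $t$, then $\theta_t\not\to\theta^*$.*

*Proof:* (i) By (8) and convexity,

$$
V(\theta_{t+1})\le(1-a_t)V(\theta_t)+a_tV(\xi_t).\tag{12}
$$

Put $v=\limsup_tV(\theta_t)\ge0$. Lemma 1(b), applied with each $u>\limsup_tV(\xi_t)$, gives $v\le\limsup_tV(\xi_t)$. By Lemma 5 and the first part of Lemma 4, this bound is finite.

The second part of Lemma 4 gives $v\ge\limsup_t\ell_t$. If $v$ were positive, Lemma 5 would yield $\limsup_tV(\xi_t)<v$, a contradiction. Hence $V(\theta_t)\to0$. Since $H\succ0$ and $\Sigma_t\succeq0$, it follows that $\mu_t\to z^*$ and $\Sigma_t\to0$. Finally,

$$
|\bar{\mathcal J}(\omega_t,\mu_t)-\mathcal J^*|=|L_t(\mu_t)|\le L(\mu_t)+\varepsilon_t\big(1+L(\mu_t)\big)\to0.
$$

(ii) By (8), $\Sigma_{t+1}\succeq(1-a_t)\Sigma_t$. Hence $\Sigma_t\succeq q\prod_{s\ge0}(1-a_s)\,\mathbb I$ for all $t$, and the product is positive. ∎

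Part (ii) is the Gaussian counterpart of an observation of Costa, Jones and Kroese [14] on summable smoothing parameters in the discrete CE method.

**Corollary 1.** *Fix $N\ge1$, and modify step 5 so that an update also takes place whenever $N$ divides $t+1$. Then both limits in Theorem 1(i) hold on almost every admissible path, for any $c_t$ and $\epsilon_1$.*

*Proof:* By monotonicity, $\sum_ta_t\ge\sum_{j\ge1}\alpha_{jN}\ge N^{-1}\sum_{t\ge N}\alpha_t=\infty$. ∎

**Remark 3.** Kwapień [15] proved that $\mathbb P(f(\mathbf x)\le\mathbb Ef(\mathbf x))\ge\frac12$ for an integrable convex function $f$ of a Gaussian vector $\mathbf x$. Substituting this for Lemma 3 widens (2) to the dimension-free range $\rho<\min\{\lambda,(1-\lambda)/2\}$, with no other change.

### 3.1. Comparison with the ODE Proof

The proof in [3] freezes the slow variables and identifies the limits of the threshold and of both moment estimates, using a differential inclusion, several ODEs and a stability theorem. It then studies the equilibria of the model recursion by Gaussian integration by parts, and appeals to the assumed Lyapunov function for attraction.

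The proof above never shows that $\ell_t$ or $\xi_t$ tracks a target. It only bounds them from one side. For this reason it needs neither $\alpha_t/\beta_t\to0$ nor any regularity of the mean dynamics as $\Sigma_t$ degenerates.

Both proofs need $\sum_ta_t=\infty$. In [3], the update times $t_{(n)}$ are treated as an infinite sequence, and the ODE method is applied with step sizes $\alpha_{t_{(n)}}$. That method requires their sum to diverge, which is not verified there.

## 4. Counterexamples

We now show that the divergence condition does not follow from the hypotheses of [3]. Here $a_t$ is generated by step 5, and $q,r,\lambda,\rho$ are arbitrary subject to Section 2.2. Thus no choice of $q^*,r^*,\rho^*$ avoids the examples.

**Setup:** Take one state, $k=1$, $\phi\equiv1$, zero reward and $\mu_0=0$. Then $z^*=0$ and

$$
L(z)=(1-\gamma)^2z^2,\qquad L_t=p_t^3L,\qquad p_t=1-\prod_{s=1}^t(1-\alpha_s)\uparrow1.
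$$

Since $L_t\ge0$, we have $b_t<1$, $C_t\ge0$ and $\Sigma_t>0$ on every path. By Theorem 1(ii), convergence fails whenever $\sum_ta_t<\infty$.

**Boundedness hypotheses:** The threshold is bounded above by Lemma 4. It stays above $-1$, because it rises whenever it is negative. Lemmas 4 and 5 and (12) show that $\theta_t$ is almost surely bounded. Hence, for $\Theta=[-R,R]\times[0,R]$, the event $\{\theta_t\in\operatorname{int}\Theta\text{ for all }t\}$ has probability tending to one as $R\to\infty$. Gaussian samples are unbounded, so we read the corresponding hypothesis of [3] as a restriction to this event.

**Lyapunov hypothesis:** Let $\ell(\theta)=\min\{y:Q_\theta(L\le y)\ge\rho\}$. The map $\Psi(\theta)$ of [3] gives the mean and variance of the distribution proportional to $e^{-rL}I_{\{L\le\ell(\theta)\}}Q_\theta$. It satisfies $\Psi(\theta^*)=\theta^*$.

For $\theta\ne\theta^*$, we have $Q_\theta(L=0)=0$, so $\ell(\theta)>0$ and $P_{\theta_0}(L<\ell(\theta))>0$. Together with Lemma 3, this gives $V(\Psi(\theta))<\ell(\theta)\le V(\theta)$. By convexity,

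$$
\nabla V(\theta)^\top\big(\Psi(\theta)-\theta\big)\le V(\Psi(\theta))-V(\theta)<0.
$$

So $V$ is a strict Lyapunov function for the drift $\Psi(\theta)-\theta$ used in the proof in [3]. The hypothesis is printed there with $\Psi(\theta)$ in place of the drift. That version holds too, with the function $R-\Sigma$, because the variance component of $\Psi$ vanishes only at $\theta^*$.

### 4.1. Example 1: Updates That Are Too Rare

**Proposition 1.** *Let $\alpha_t=(t+1)^{-1}$, $\beta_t=(t+1)^{-2/3}$ and $c_t=(t+2)^{-1}$, which meet all the step-size conditions of [3]. Then $\sum_ta_t<\infty$ on every path.*

*Proof:* Let $t<t'$ be consecutive update iterations. The counter restarts from zero, so

$$
\epsilon_1<1-(1-c_t)^{t'-t}\le(t'-t)c_t.
$$

Thus $t'+2>(1+\epsilon_1)(t+2)$, and the nonzero steps $a_t=(t+2)^{-1}$ decrease at least geometrically. ∎

This argument does not use the law of the samples. Confining them to a compact solution space would therefore not rescue the printed statement.

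### 4.2. Example 2: Updates That Stop

A slower decay of $c_t$ does not help either.

**Proposition 2.** *For any step sizes as in (3) and any gains with $c_0\le\epsilon_1$, the model is updated exactly once with positive probability.*

*Proof:* Until the first update, $T_{t+1}=1-(1-c_0)^{t+1}$. That update therefore occurs at a deterministic iteration $\tau\ge1$. Since $L_0\equiv0=\ell_0$, we have $\xi_1=(\beta_1\mathbf z_1,\beta_1\mathbf z_1^2)$.

Condition on any value of $\mathbf z_1$ in the positive-probability set $\{q<\beta_1\mathbf z_1^2<2q\}$, and put $\theta'=(1-\alpha_{\tau+1})\theta_0+\alpha_{\tau+1}\xi_1$. Its variance exceeds $q$, so $Q_{\theta'}$ gives each interval $[-x,x]$, $x>0$, less mass than $Q_{\theta_0}=\mathcal N(0,q)$ does. Hence there are $v,\eta>0$ with

$$
Q_{\theta_0}(L\le v-\eta)>\rho>Q_{\theta'}(L\le v+3\eta).\tag{13}
$$

Run the algorithm with all updates after the first suppressed. It suffices to show that, with positive probability, $\ell_t\ge\ell_t^p$ for all $t>\tau$. On that event the counter stays nonpositive, so the modified run agrees with the true one.

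For $N>\tau$, let $E_N\in\mathcal F_N$ be the event that none of $\mathbf z_2,\dots,\mathbf z_N$ is accepted. It has positive probability, since $p_t>0$ for $t\ge1$ and $Q_t\ge\lambda P_{\theta_0}$. On $E_N$, the first update produces $\theta'$, and $\ell_t$ takes its largest possible step $\rho\beta_{t+1}$ for $1\le t<N$. Thus $\ell_t\ge\ell^p_t$ for $\tau<t\le N$, and $\ell_N\ge v+\eta$ when $N$ is large.

Given $E_N$, the law of $(\ell^p_t)_{t>\tau}$ does not depend on $N$. Applying (9) to this sequence and using (13) gives $\limsup_t\ell^p_t\le v-\eta$ almost surely. Hence

$$
\mathbb P(\ell^p_t\le v\text{ for all }t\ge N\mid E_N)\to1\qquad(N\to\infty).
$$

Next, let $h_t,e_t$ be as in the proof of Lemma 4, and work on $E_N$ with $N$ large and $t\ge N$. By (6), (13) and $p_t\to1$, we have $h_t\ge0$ whenever $\ell_t\le v+2\eta$. Therefore $\ell_{t+1}\ge\min\{v+\eta,\ell_t\}+e_t$. Unrolling as in Lemma 1,

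$$
\inf_{t\ge N}\ell_t\ge v+\eta-\sup_{j\ge i\ge N}|e_i+\dots+e_j|.
$$

By Kolmogorov's maximal inequality for martingales, the supremum exceeds $\eta$ with conditional probability at most $4\eta^{-2}\sum_{t>N}\beta_t^2$, which tends to zero. So for large $N$, with positive probability $E_N$ occurs and $\ell_t\ge v\ge\ell^p_t$ for all $t\ge N$. ∎

## 5. Conclusion and Future Work

The convergence of SCE-MSPBEM follows from three inequalities linking the threshold, the expected error of the model and the expected error of the moment estimates. On almost every path with positive semidefinite covariance estimates, the model converges to $\theta^*$ exactly when its steps have an infinite sum. The original threshold comparison does not guarantee this, whereas a periodic forced update does.

Two questions remain open here. One is to estimate the probability that the unmodified comparison rule produces an infinite sum. The other is to obtain a rate of convergence from a quantitative form of Lemma 5.
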